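# The parallel block Jacobi method with dynamic ordering adapts to the numerical rank of a positive semidefinite matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for a positive semidefinite matrix, the number of steps of the parallel block Jacobi method with greedy dynamic ordering is governed by the numerical rank rather than by the number $p$ of processors. Suppose that the $r$ largest eigenvalues carry all but a fraction $\delta$ of the trace, and that the eigenvalues of each pivot submatrix are sorted. Then, in exact arithmetic, $O(r\log^2(2p/\delta))$ steps reduce the relative off-diagonal norm to $O(\sqrt\delta)$. A variant with a second set of weights satisfies a similar bound with $\lceil r/b\rceil$ in place of $r$, where $b$ is the block size. On ill-conditioned random matrices with geometrically distributed eigenvalues, this variant is optimal among all orderings up to factors polylogarithmic in the matrix size and the accuracy, whereas two standard cyclic orderings need $\Omega(p)$ steps.

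**Keywords** symmetric eigenvalue problem, Jacobi method, dynamic ordering, numerical rank, parallel computing

## 1. Introduction

Let $A$ be a real symmetric matrix of order $n$, partitioned into $2p\times2p$ blocks of size $b$. The block Jacobi method diagonalizes $A$ by repeatedly annihilating off-diagonal blocks. With $p$ processors, it can treat $p$ disjoint pairs of block indices in one step. About $2p$ steps, called a sweep, are needed to visit every pair. The processors must communicate after each step, so the number of steps determines how well the method scales.

A *cyclic ordering* fixes the pairs in advance [1,2]. The *parallel dynamic ordering* of Bečka, Okša and Vajteršic [3] chooses them by a greedy matching of the block norms. Yamamoto, Lan and Kudo [4] proved its global convergence. Kudo, Yasuda and Yamamoto [5] sharpened this to a bound of $O(p\log(1/\epsilon))$ steps for relative accuracy $\epsilon$, and observed that the ordering outperforms cyclic ones on ill-conditioned matrices. Their bound does not account for such an advantage, because it ignores the spectrum and random pivots attain the same rate in expectation (cf. [6]). The quadratic convergence theorems [4,7] apply only when the off-diagonal norm is already small compared with the eigenvalue gaps. For $b=1$, Le Magoarou, Gribonval and Tremblay [8] found experimentally that a few greedy steps can give a useful approximate diagonalization. To our knowledge, no convergence bound below one sweep has been proved for this ordering in terms of the spectrum.

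This paper gives such a bound. For a positive semidefinite matrix, and with sorted pivot eigenvalues, the factor $p$ can be replaced by the numerical rank $r$ at the price of logarithms (Theorem 6). A second set of weights reduces $r$ to $\lceil r/b\rceil$ (Theorem 7). Low-rank Jacobi variants [9] and hierarchical SVD algorithms [10] use a prescribed rank and discard part of the work. The orderings studied here receive no information about the rank and discard nothing.

We also prove lower bounds. On the test matrices of [5] with condition number at least $e^8$, the round robin and modified modulus orderings need $\Omega(p)$ steps, and no ordering improves on Theorem 7 by more than polylogarithmic factors. The sequential classical ordering does not adapt to the rank either: it can need $\Omega(n^{3/2})$ rotations on a matrix of rank two.

Section 2 defines the orderings. Section 3 proves the convergence theorems and examines their hypotheses. Section 4 contains the comparison with other orderings, and Section 5 concludes.

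## 2. The parallel block Jacobi method and two dynamic orderings

Put $q=2p$ and $n=qb$. We write $A_{I,J}$ for the $(I,J)$ block and $A_{XY,XY}$ for the $2b\times2b$ pivot submatrix of the pair $\{X,Y\}$. Arithmetic is exact throughout.

**Algorithm 1** Parallel block Jacobi method with greedy matching

1. Set $A^{(0)}=A$ and $V^{(0)}=I_n$. Repeat lines 2–5 for $k=0,1,2,\dots$.
2. Compute symmetric weights $w_{I,J}\ge0$ from $A^{(k)}$.
3. Form $p$ disjoint pairs by repeatedly taking a heaviest pair of unmatched indices. Ties are broken arbitrarily.
4. For each pair $\{X,Y\}$, compute an orthogonal eigenvector matrix of $A^{(k)}_{XY,XY}$, with the eigenvalues sorted. Assemble these matrices into an $n\times n$ matrix $P^{(k)}$.
5. Set $A^{(k+1)}=(P^{(k)})^\top A^{(k)}P^{(k)}$ and $V^{(k+1)}=V^{(k)}P^{(k)}$.

All we need from the sorting is that the $b$ smallest eigenvalues go to one block and the $b$ largest to the other. The routine DSYEVD used in [5] does this, and for $b=1$ it is no restriction.

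The parallel dynamic (PD) ordering uses $w_{I,J}=\|A^{(k)}_{I,J}\|_F^2$. For positive semidefinite $A$, we also introduce an *alternating dynamic* (AD) ordering. It uses the PD weights for even $k$. For odd $k$, when the diagonal blocks are already diagonal, it uses

$$w_{I,J}=\frac{(t_I-x)(t_J-x)}{4T^2}+\sum_{i\in I,\,j\in J}\frac{b\,a_{ij}^2}{(ba_{ii}+T)(ba_{jj}+T)}.\tag{1}$$

Here the $a_{ij}$ are the entries of $A^{(k)}$, $t_I=\operatorname{tr}A^{(k)}_{I,I}$, $T=t_I+t_J$, and $x$ is the sum of the $b$ smallest diagonal entries in the two blocks. We set $w_{I,J}=0$ if $T=0$. The first term rewards collecting large diagonal entries in one block. Like the PD weights, the weights (1) cost $O(n^2)$ operations per step. Different pivot weights that involve the diagonal have been proposed for the point method by Shao and Nakatsukasa [11].

Let $\operatorname{off}(A)^2=\sum_{I\ne J}\|A_{I,J}\|_F^2$. For any ordering,

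$$\operatorname{off}(A^{(k+1)})^2=\operatorname{off}(A^{(k)})^2-2\sum_{\{X,Y\}}\|A^{(k)}_{X,Y}\|_F^2,\tag{2}$$

where the sum runs over the chosen pairs. Let $m_I$ be the weight of the chosen pair that contains $I$. The pair $\{I,J\}$ was available when the first of $I,J$ was matched, so $w_{I,J}\le\max(m_I,m_J)$. Hence every set $S$ of block indices satisfies

$$\sum_{I,J\in S,\ I\ne J}w_{I,J}\le2|S|\sum_{I\in S}m_I.\tag{3}$$

## 3. Rank-dependent global convergence theorems

Our point of departure is the following result.

**Theorem 1** ([5, Theorem 3]) *For symmetric $A$, the PD ordering satisfies*
$$\operatorname{off}(A^{(k+1)})^2\le\Big(1-\frac1{4p-3}\Big)\operatorname{off}(A^{(k)})^2.$$

Low rank does not improve the order of this one-step estimate. For the matrix of all ones with $b=1$, the first step removes only a fraction $1/(2p-1)$ of $\operatorname{off}(A)^2$. That step does, however, move the whole trace into half of the blocks. We will show that the trace always concentrates in this way, and then apply (3) to the few blocks that hold it.

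Let $A\neq0$ be positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Fix an integer $r\ge1$ and a number $\delta\in(0,1]$ such that

$$\sum_{i>r}\lambda_i\le\delta\operatorname{tr}A.\tag{4}$$

Put $\rho=r$ for PD and $\rho=\lceil r/b\rceil$ for AD, and assume $\rho\le q$. Let $L=\log_2(2q/\delta)$, so that $L\ge2$. Both orderings are invariant under scaling of $A$, so in the proofs we normalize

$$\delta\operatorname{tr}A=\rho.\tag{5}$$

In particular, $\operatorname{tr}A\le q/\delta$. When we examine a single step, we omit the superscript $k$ on blocks and mark the new quantities with a prime. For a chosen pair $\{X,Y\}$, put

$$T=t_X+t_Y=t'_X+t'_Y,\qquad \Delta=t_Xt_Y-t'_Xt'_Y.$$

**Lemma 2** *Every chosen pair satisfies $\Delta\ge\|A_{X,Y}\|_F^2$. The sum of the $h$ largest block traces is nondecreasing in $k$, for every $h$.*

**Proof** Let $A_{X,Y}=U\Sigma W^\top$ be an SVD, and put $\sigma=\operatorname{tr}\Sigma\ge\|A_{X,Y}\|_F$. The matrix $\binom{U\cos\theta}{W\sin\theta}$ has $b$ orthonormal columns. The compression of the pivot submatrix to these columns has trace
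$$t_X\cos^2\theta+2\sigma\cos\theta\sin\theta+t_Y\sin^2\theta.$$
By Ky Fan's maximum principle, this is at most the sum of the $b$ largest pivot eigenvalues, which is $\max(t'_X,t'_Y)$. Thus the larger new trace is at least the larger eigenvalue of $\left(\begin{smallmatrix}t_X&\sigma\\ \sigma&t_Y\end{smallmatrix}\right)$. Since the sum $T$ is fixed, $t'_Xt'_Y\le t_Xt_Y-\sigma^2$. In particular, the new traces of each pair majorize the old ones, which gives the second assertion. (QED)

Determinants were used to measure the progress of the Jacobi method by Demmel and Veselić [12]. We use an average of shifted log-determinants. Define

$$f(x)=\int_0^1\ln\Big(1+\frac xu\Big)du=\ln(1+x)+x\ln\Big(1+\frac1x\Big),$$

$$\Psi=\sum_I\Big(f(t_I)+\frac1b\operatorname{tr}f(bA_{I,I})\Big),\qquad\Gamma=\Psi-\Psi'.$$

The function $f$ is increasing and concave, and $f(0)=0$. The explicit formula gives $f(x)\le2Lx$ for $1/q\le x\le1$ and $f(x)\le2L$ for $1\le x\le q/\delta$. For $x<1/q$ we have $f(x)\le f(1/q)\le 2L/q$. By Jensen's inequality, the second term of each summand of $\Psi$ is at most the first. Therefore

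$$0\le\Psi\le4qL,\qquad\Psi\le4L\Big(1+\sum_I\min(t_I,1)\Big).\tag{6}$$

For a chosen pair with $T>0$, define its *gain* by

$$g_{X,Y}=\frac{\Delta}{4T^2}+b\,\big\|(bA_{X,X}+TI_b)^{-1/2}A_{X,Y}(bA_{Y,Y}+TI_b)^{-1/2}\big\|_F^2.$$

For $s=2^j$ with $j\in\mathbb Z$, the *class* $s$ consists of the chosen pairs with $s/2<T\le s$. Let $N_s$ be the number of these pairs and $g_s$ the sum of their gains. Pairs with $T=0$ have zero block rows and can be ignored.

**Lemma 3** *At every step, $\sum_s\min(s,1)\,g_s\le2\Gamma$. In particular, $\Psi$ is nonincreasing.*

**Proof** We have
$$\Psi=\int_0^1\sum_I\Big(\ln\Big(1+\frac{t_I}u\Big)+\frac1b\ln\det\Big(I_b+\frac buA_{I,I}\Big)\Big)du.$$
Fix $u>0$ and a chosen pair. Its two trace terms decrease by
$$-\ln\Big(1-\frac{\Delta}{(t_X+u)(t_Y+u)}\Big)\ge\frac{\Delta}{(T+u)^2}.$$
The new diagonal blocks together have the eigenvalues of the pivot submatrix. By the Schur complement formula, the two determinant terms therefore decrease by
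$$-\frac1b\ln\det(I_b-M_uM_u^\top)\ge\frac1b\|M_u\|_F^2,$$
where $M_u=b\,(bA_{X,X}+uI_b)^{-1/2}A_{X,Y}(bA_{Y,Y}+uI_b)^{-1/2}$.

Both lower bounds are nonnegative and nonincreasing in $u$, and at $u=T$ their sum is $g_{X,Y}$. So the pair contributes at least $\min(T,1)\,g_{X,Y}$ to $\Gamma$. Finally, $\min(T,1)\ge\min(s,1)/2$ in class $s$. (QED)

The rank enters through the next lemma, which says that a crowded class must have a large gain. Write $A^{(k)}=Z^\top Z$ with $Z=A^{1/2}V^{(k)}$, so that $ZZ^\top=A$. Let $Z_I$ denote the block columns of $Z$ and $z_i$ its columns. For a set $S$ of block indices, put $F_S=\sum_{I\in S}Z_IZ_I^\top$. Then

$$\operatorname{tr}F_S=\sum_{I\in S}t_I,\qquad\|F_S\|_F^2=\sum_{I,J\in S}\|A_{I,J}\|_F^2.$$

Let $\Pi$ be the orthogonal projector onto $r$ leading eigenvectors of $A$, and put $\nu_I=\|(I_n-\Pi)Z_I\|_F^2$. Let $\nu_s$ be the sum of $\nu_I$ over the blocks in class $s$. By (4) and (5), $\sum_s\nu_s\le\rho$.

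We call a step *regular* if it is any step of PD or an odd step of AD.

**Lemma 4** *Let $K=10^4$. At a regular step, every class satisfies*
$$N_s\le K\rho(1+g_s)+K\nu_s/s.\tag{7}$$

**Proof** *The PD ordering.* Let $S$ be the set of $2N_s$ blocks in class $s$. By Lemma 2, each pair of the class has weight at most $4s^2g_{X,Y}$, so $\sum_{I\in S}m_I\le8s^2g_s$. Also $\|A_{I,I}\|_F\le t_I$. Hence (3) gives

$$\|F_S\|_F^2\le N_ss^2(1+32g_s).\tag{8}$$

On the other hand,
$$N_ss/2\le\operatorname{tr}F_S=\operatorname{tr}(\Pi F_S)+\nu_s\le\sqrt r\,\|F_S\|_F+\nu_s.$$
It follows that
$$N_s\le2\sqrt{rN_s(1+32g_s)}+\frac{2\nu_s}s\le\frac{N_s}2+2r(1+32g_s)+\frac{2\nu_s}s,$$
which implies (7).

*The AD ordering.* For a chosen pair, Ky Fan's principle gives $\min(t'_X,t'_Y)\le x\le T/2$, with $x$ as in (1). Thus
$$\Delta\ge t_Xt_Y-x(T-x)=(t_X-x)(t_Y-x),$$
and so $w_{X,Y}\le g_{X,Y}$.

From each pair of class $s$, select one block of maximal trace. The $N_s$ selected blocks satisfy $s/4<t_I\le s$. By (3), the weights within any set $S$ of them sum, over ordered pairs, to at most $2|S|g_s$. Call a diagonal entry *large* if it exceeds $s/(8b)$. We divide the selected blocks into three groups, of sizes $n_1,n_2,n_3$.

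The first group consists of the blocks with at most $b/2$ large entries. Any two of them have $x\le s/8\le\min(t_I,t_J)/2$, and their traces differ by a factor less than 4. Hence
$$w_{I,J}\ge\frac{t_It_J}{16(t_I+t_J)^2}\ge\frac1{100}.$$
This gives $n_1\le1+200g_s$.

The second group consists of the remaining blocks with $\nu_I>s/32$. Clearly $n_2\le32\nu_s/s$.

For a block $I$ in the third group, put $\Pi_I=\sum z_iz_i^\top/a_{ii}$, summed over its large entries. This is an orthogonal projector, because $A_{I,I}$ is diagonal. Its rank lies between $b/2$ and $b$, and
$$\operatorname{tr}((I_n-\Pi)\Pi_I)\le8b\nu_I/s\le b/4.$$
Thus $\operatorname{tr}(\Pi\Pi_I)\ge b/4$. For two such blocks, a large entry satisfies $ba_{ii}+t_I+t_J\le17ba_{ii}$, so (1) gives $w_{I,J}\ge\operatorname{tr}(\Pi_I\Pi_J)/(289b)$. Summing over the third group, we obtain
$$\Big(\frac{n_3b}4\Big)^2\le r\Big\|\sum_I\Pi_I\Big\|_F^2\le r\,(n_3b+578\,b\,n_3g_s).$$
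Hence $n_3\le16(r/b)(1+578g_s)$. Adding the three estimates proves (7). (QED)

Call a regular step *quiet* if $\Gamma\le1$, and put $h=\lceil6K\rho L\rceil$.

**Lemma 5** *All but at most $144K\rho L^2$ regular steps are quiet. At a quiet step, the classes $s>1$ contain at most $h$ blocks, and*
$$\sum_{s\le1}sN_s\le5K\rho,\qquad\sum_{s\le1}sg_s\le2.\tag{9}$$

**Proof** Since $T\le q/\delta$, fewer than $L$ classes with $s>1$ are occupied. Also $\sum_{s\le1}s=2$. At a regular step, Lemmas 3 and 4 therefore give

$$\sum_{s>1}N_s\le K\rho(L+1+2\Gamma),\qquad\sum_{s\le1}sN_s\le K\rho(3+2\Gamma).\tag{10}$$

Together with Lemma 3, this proves the assertions about quiet steps.

Next, $\sum_I\min(t_I,1)\le2\sum_s\min(s,1)N_s$. So (6) and (10) imply
$$\Psi\le R(L+\Gamma),\qquad R=36K\rho L.$$
A regular step with $\Psi\ge2RL$ thus has $\Gamma\ge\Psi/(2R)$. Since $\Psi$ is nonincreasing and starts below $4qL$, there are at most $1+2R\ln q\le2RL$ such steps. Once $\Psi<2RL$, at most $2RL$ further steps can have $\Gamma>1$. (QED)

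We can now prove the main theorem. From here on, $C$ and $c$ denote positive absolute constants.

**Theorem 6** *Let $A$ be positive semidefinite and satisfy (4), with $1\le r\le q$ and $0<\delta\le1$. Put $L=\log_2(2q/\delta)$. For Algorithm 1 with the PD ordering and every $k\ge CrL^2$,*
$$\operatorname{off}(A^{(k)})^2\le C\delta\,\frac{\operatorname{tr}A\,\|A\|_F}{\sqrt r}.\tag{11}$$
*Moreover, all but at most $CrL$ diagonal blocks of $A^{(k)}$ have total trace at most $C\delta\operatorname{tr}A$.*

**Proof** At a quiet step, let $H$ be the set of blocks in the classes $s>1$, and let $S$ be its complement. By (9), the blocks in $S$ have total trace at most $5Kr=5K\delta\operatorname{tr}A$. By Lemma 2, this bound holds from then on for all but the $h$ blocks of largest trace. This proves the second assertion.

Apply the triangle inequality over the classes, followed by (8), the Cauchy–Schwarz inequality and (9). We obtain
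$$\|F_S\|_F\le\sum_{s\le1}\sqrt{sN_s}\,\sqrt{s(1+32g_s)}\le\sqrt{330Kr}.$$
The block rows of $A^{(k)}$ indexed by $S$ have total squared norm $\operatorname{tr}(F_SA)$, and so do the block columns. Put $E=2\sqrt{330Kr}\,\|A\|_F$, so that $E\ge2\operatorname{tr}(F_SA)$. Then (3), applied to $H$, and (2) give
$$\operatorname{off}(A^{(k)})^2\le2h\sum_{I\in H}m_I+E\le2h\big(\operatorname{off}(A^{(k)})^2-\operatorname{off}(A^{(k+1)})^2\big)+E.$$
Equivalently,

$$\operatorname{off}(A^{(k+1)})^2-E\le\Big(1-\frac1{2h}\Big)\big(\operatorname{off}(A^{(k)})^2-E\big).\tag{12}$$

No step increases the off-diagonal norm. By Lemma 5, at least $2hL$ of the first $CrL^2$ steps are quiet. After them,
$$\operatorname{off}(A^{(k)})^2\le E+e^{-L}\|A\|_F^2\le E+\frac{\delta}{2q}\|A\|_F^2.$$
By (5) and $r\le q$, both terms are bounded as in (11). (QED)

If $\delta\le1/2$, then (4) implies $\operatorname{tr}A\le2\sqrt r\,\|A\|_F$. In that case (11) takes the form
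$$\operatorname{off}(A^{(k)})^2\le2C\delta\|A\|_F^2.$$
For $r>q$, this last estimate already follows from Theorem 1 within the same number of steps.

**Theorem 7** *Let $A$ be positive semidefinite and satisfy (4), with $1\le r\le n$ and $0<\delta\le1$. Put $\rho=\lceil r/b\rceil$ and $L=\log_2(2q/\delta)$. For Algorithm 1 with the AD ordering and every $k\ge C\rho L^2$,*
$$\operatorname{off}(A^{(k)})^2\le C\delta\lambda_1\operatorname{tr}A.$$
*Moreover, all but at most $C\rho L$ diagonal blocks of $A^{(k)}$ have total trace at most $C\delta\operatorname{tr}A$.*

**Proof** By Lemma 5, a quiet step occurs within $O(\rho L^2)$ steps. From then on, let $H$ consist of the $\min(h,q)$ blocks of largest trace, and let $S$ be its complement. Lemmas 2 and 5 give $\operatorname{tr}F_S\le5K\delta\operatorname{tr}A$, which is the second assertion. Consequently,
$$2\operatorname{tr}(F_SA)\le E:=10K\delta\lambda_1\operatorname{tr}A.$$
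The even steps use the PD weights, so each later even step satisfies (12) with this $E$. After $2hL$ of them, $\operatorname{off}(A^{(k)})^2\le E+\delta\|A\|_F^2$. It remains to note that $\|A\|_F^2\le\lambda_1\operatorname{tr}A$. (QED)

**Two consequences** The eigenvalues of a real positive definite Hankel matrix satisfy $\lambda_j\le Ce^{-cj/\log n}\lambda_1$ [13]. For all such matrices, including the Hilbert matrix, PD therefore reaches relative accuracy $\epsilon\le1/2$ in $O(\log n\,\log^3(n/\epsilon))$ steps.

Next, let $G$ be any real matrix with $n$ columns and rank greater than $r$, and let $G_r$ be its best rank-$r$ approximation. The one-sided block Jacobi SVD method, with weights computed from the Gram matrix, is Algorithm 1 applied to $G^\top G$. Take $\delta=\|G-G_r\|_F^2/\|G\|_F^2$. After $O(\rho L^2)$ steps, keeping only the $O(\rho L)$ heaviest block columns of $GV^{(k)}$ causes a Frobenius error of $O(\|G-G_r\|_F)$.

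**Semidefiniteness cannot be dropped** Let $b=1$, and suppose that zero pivot submatrices are left unchanged. Let $a_{ij}=\langle z_i,z_j\rangle$ for the indefinite form $\langle u,v\rangle=u_1v_2+u_2v_1$ on $\mathbb R^2$. Take $z_1=(\xi,1)$ and $z_2=(\xi,-1)$ with $\xi=1$, and take $z_j=(1,0)$ for $j\ge3$. Then $A$ has rank two.

The first PD step chooses pairs $\{1,i\}$ and $\{2,j\}$, and all its other pivot submatrices vanish. Both rotations have the angle $\theta\in(0,\pi/4)$ with $\tan2\theta=1/\xi$. They give
$$z_1'=\cos\theta\,(\xi+\tan\theta,1),\quad z_2'=\cos\theta\,(\xi+\tan\theta,-1),\quad z'_j=z'_1\tan\theta,\quad z_i'=z_2'\tan\theta.$$
Now $a'_{1j}=1$ and $a'_{2i}=-1$, and all other off-diagonal entries have smaller modulus. The second step therefore merges these two pairs of parallel vectors. It restores the initial configuration, with $\xi$ replaced by $\xi+\tan\theta$ and with $z_i=z_j=0$. The process repeats, so $\operatorname{off}(A^{(k)})^2=4(n-2-k)$ for $k\le n-2$, while $\|A\|_F^2=4n$.

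**PD does not attain the bound of Theorem 7** Let $b\ge r$, $q=2r$ and $A=Z^\top Z$, where $Z$ has $r$ rows. For $I\le r$, let block $I$ of $Z$ have the single nonzero column $e_I$. Let block $r+1$ have the single nonzero column $(1,\dots,1)^\top/\sqrt r$, and let the other blocks be zero. Each PD step merges one more $e_I$ into the block that holds the latter vector. The ties can be broken so that every other $e_I$ is paired with a zero block. Then $\operatorname{off}(A^{(k)})^2=2(1-k/r)$ for $k\le r$. Taking $\delta=r^{-2}$ shows that $r$ cannot be replaced by $\lceil r/b\rceil$ in the step count of Theorem 6.

## 4. Comparison with other orderings

We now consider the test matrices of [5],

$$A=QDQ^\top,\qquad D=\operatorname{diag}(\lambda_i),\qquad\lambda_i=\alpha^{-(i-1)/(n-1)}.\tag{13}$$

We take $Q$ to be Haar distributed on the orthogonal group, and assume $n\ge4$ and $\ln\alpha\ge8$. Put $\gamma=\ln\alpha/(n-1)$.

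**Corollary 8** *Let $0<\epsilon\le1/2$ and $\ell=\ln(n/\epsilon)$. For every $Q$ in (13), the bound $\operatorname{off}(A^{(k)})\le\epsilon\|A\|_F$ is reached within*
$$O\Big(\ell^2+\frac{n\ell^3}{\ln\alpha}\Big)\ \textit{steps of PD},\qquad O\Big(\ell^2+\frac{q\ell^3}{\ln\alpha}\Big)\ \textit{steps of AD}.$$

**Proof** We have $\sum_{i>r}\lambda_i\le e^{-\gamma r}\operatorname{tr}A$. Take $\delta=\epsilon^2/(Cn)$ and $r=\min(n,\lceil\ln(1/\delta)/\gamma\rceil)$. Apply Theorems 6 and 7, using $\operatorname{tr}A\le\sqrt n\,\|A\|_F$. For PD with $r>q$, use Theorem 1 instead. (QED)

**Cyclic orderings** Call an ordering *local* if there are integers $\pi_k(I)$, independent of $A$, with the following three properties.

- The two blocks of each pair at step $k$ have the same value of $\pi_k$.
- We have $|\pi_{k+1}(I)-\pi_k(I)|\le1$ for all $k$ and $I$.
- At most four blocks share a value of $\pi_0$.

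Up to renumbering, the round robin ordering [1] labels the blocks by $\infty$ and the residues modulo $q-1$. Step $k$ pairs $I$ with $2k-I$, except that $k$ is paired with $\infty$. This ordering is local: let $\pi_k(\infty)=0$, and let $\pi_k(I)$ be the distance from $I-k$ to the nearest multiple of $q-1$.

The modified modulus ordering [2] pairs $I$ with $k-I$ modulo $q$, and pairs the two leftover blocks, if any, with each other. It is also local: let $\pi_k(I)$ be the distance from $2I-k$ to the nearest multiple of $q$.

**Theorem 9** *For the matrices (13), any local ordering, any choice of the pivot eigenvectors and any $k\ge1$,*
$$\Pr\big(\operatorname{off}(A^{(k)})\le\|A\|_F/2\big)\le144k/q.$$

**Proof** Put $B=A-(\operatorname{tr}A/n)I_n$. Summing the geometric series gives $(\operatorname{tr}A)^2/\|A\|_F^2\le1+2/\gamma\le n/2$. Hence $\|B\|_F^2\ge\|A\|_F^2/2$.

By induction on $k$, block column $I$ of $V^{(k)}$ is supported on the blocks $J$ with $|\pi_0(J)-\pi_{k-1}(I)|\le k-1$. Thus the block columns with $jk\le\pi_{k-1}(I)<(j+1)k$ are all supported on
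$$S_j=\{J:(j-1)k\le\pi_0(J)<(j+2)k\}.$$
The columns of $V^{(k)}$ are orthonormal, so
$$0\le\|B\|_F^2-\operatorname{off}(A^{(k)})^2\le\sum_j\sum_{I,J\in S_j}\|B_{I,J}\|_F^2.$$
Each $S_j$ has at most $12k$ elements, and each block lies in three of these sets. The right-hand side therefore involves at most $36kqb^2$ entries of $B$, counted with multiplicity.

A diagonal entry of $B$ has mean square $2\|B\|_F^2/(n(n+2))$. By symmetry, an off-diagonal entry has mean square at most $\|B\|_F^2/(n(n-1))$. Both values are at most $2\|B\|_F^2/n^2$, so the right-hand side has expectation at most $72(k/q)\|B\|_F^2$. On the event in the theorem, the middle expression is at least $\|B\|_F^2/2$. Markov's inequality completes the proof. (QED)

For example, let $\lambda_{i+1}/\lambda_i=1/2$. Then PD needs only $O(\log^3(n/\epsilon))$ steps. Each of the two cyclic orderings needs more than $q/288$ steps with probability at least $1/2$.

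**Arbitrary orderings** A *layer* is an orthogonal matrix that acts separately on $p$ disjoint pairs of blocks. Every $P^{(k)}$ is a layer. The next bound holds even if the layers are chosen with full knowledge of $Q$. Its proof is a covering argument of the kind used for Givens factorizations by Frerix and Bruna [14].

**Theorem 10** *Let $A$ be given by (13), and let $k+1\le cq/(\ln\alpha\,\ln n)$. With probability at least $1-e^{-n/1000}$, every product $V$ of $k$ layers satisfies $\operatorname{off}(V^\top AV)>\|A\|_F/100$.*

**Proof** Put $r=\lceil1/\gamma\rceil$. Then $n/(2\ln\alpha)\le r\le n/2$ and $\|A\|_F^2\le2r$. Also, $\lambda_j-\lambda_i\ge e^{-1}-e^{-4}>1/3$ whenever $j\le r$ and $i>n/2$.

Fix an orthogonal matrix $W$, and put $U=W^\top Q$. Let $\phi(U)$ be the Frobenius norm of the lower left $(n/2)\times r$ corner of $U$. Then
$$\|W^\top AW-D\|_F=\|UD-DU\|_F\ge\phi(U)/3.$$
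Since $\mathbb E\phi^2=r/2$ and $\phi\le\sqrt r$, we have $\mathbb E\phi\ge\sqrt r/2$. Changing the sign of a column does not affect $\phi$, so we may take $U$ Haar distributed on $SO(n)$. On this group, a function that is 1-Lipschitz in the Frobenius norm falls below its mean by $t$ or more with probability at most $e^{-(n-2)t^2/24}$ [15, Theorem 5.17]. Taking $t=\sqrt r/4$, we obtain

$$\Pr\big(\|W^\top AW-D\|_F\le\sqrt r/12\big)\le e^{-nr/768}.\tag{14}$$

Suppose that $\operatorname{off}(V^\top AV)\le\|A\|_F/100$. Append one layer that diagonalizes the diagonal blocks, and then a permutation that sorts the diagonal. By the Hoffman–Wielandt inequality, the resulting matrix $W_0$ satisfies $\|W_0^\top AW_0-D\|_F\le2\|A\|_F/100$.

By volume comparison, the orthogonal group of order $2b$ has a net of spectral-norm precision $1/(100(k+1))$ with at most $(300(k+1))^{4b^2}$ elements. Replace every factor in every layer by a nearest net element. This produces $W$ with $\|W-W_0\|_2\le1/100$, and hence
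$$\|W^\top AW-D\|_F\le4\|A\|_F/100<\sqrt r/12.$$
The number of possible matrices $W$ is at most
$$n!\,\big(q^q(300(k+1))^{2nb}\big)^{k+1}\le e^{C(k+1)nb\ln n}\le e^{2Ccnr}.$$
For sufficiently small $c$, the theorem follows from (14) and the union bound. (QED)

Thus, for $\epsilon\le1/100$, the least possible number of steps on (13) is $1+q/\ln\alpha$, up to factors polylogarithmic in $n/\epsilon$ and with high probability. AD attains this order for every block size, and PD attains it for bounded block size.

**The sequential classical ordering** One might expect Theorem 6 to be the parallel form of a bound for the classical method, which annihilates only the largest entry at each step. The next theorem shows that this is not so.

**Theorem 11** *Let $b=1$ and $n=N+1$, with $N\ge25600$. There is a positive semidefinite matrix of rank two for which the sequential classical ordering has $\operatorname{off}(A^{(k)})>\|A\|_F/2$ for all $k\le N^{3/2}/360$.*

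**Proof** Put $\beta=5/\sqrt N\le1/32$. Let $A$ be the Gram matrix of the plane vectors
$$z_0=(\sqrt{1-\beta^2},0),\qquad z_j=(\beta,1)/\sqrt N\quad(1\le j\le N).$$
The rotations act on pairs of these vectors and preserve $\sum_{j\ge0}z_jz_j^\top=\left(\begin{smallmatrix}1&\beta\\ \beta&1\end{smallmatrix}\right)$. The choice of pivot eigenvectors affects only labels and signs, so we may use rotation angles of modulus at most $\pi/4$.

Let $\varphi$ be the polar angle of $z_0$, and let $\pi/2-\vartheta_j$ be the angle from $z_0$ to $z_j$. Then $a_{0j}=|z_0||z_j|\sin\vartheta_j$. Initially, $\varphi=0$ and $\vartheta_j=\arctan\beta$. We show by induction that, for $k\le N^{3/2}/360$, the first $k$ pivots lie in row 0 and leave $\varphi\le1/4$. Assume that this holds up to $k$.

A pivot $(0,j)$ with $\vartheta_j\ge0$ turns $z_0$ towards $z_j$, by at most $\arcsin(|z_j|/|z_0|)\le\beta$. It resets $\vartheta_j$ to zero and increases every other $\vartheta_l$ by the same amount as $\varphi$. It also lengthens $z_0$, shortens $z_j$, and multiplies $|z_0||z_j|$ by $\cos\vartheta_j$. Hence all $\vartheta_j$ stay nonnegative. The values of $\vartheta_j$ at its resets, together with its current value, sum to $\varphi+\arctan\beta\le0.3$. Since $1-\beta^2\le|z_0|^2\le1+\beta$, we obtain

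$$\frac3{4N}\le\frac{(1-\beta)\cos^2(0.3)}N\le|z_j|^2\le\frac2N\qquad(j\ge1).\tag{15}$$

Evaluating the preserved matrix in the direction of $z_0$ and its normal gives

$$\sum_{j\ge1}|z_j|^2\sin\vartheta_j\cos\vartheta_j=\beta\cos2\varphi\in[0.87\beta,\beta].\tag{16}$$

By (15) and (16), $\max_{j\ge1}a_{0j}\ge0.86\beta/\sqrt{2N}>2/N$. Every off-diagonal entry outside row and column 0 has modulus at most $2/N$. So the next pivot also lies in row 0.

During any $\lfloor N/2\rfloor$ or fewer consecutive steps, at least $N/2$ of the angles $\vartheta_j$ are not reset. We have $\sin\vartheta\cos\vartheta\ge0.9\vartheta$ on $[0,0.3]$. Thus (15) and (16) show that $\varphi$ grows by at most $3\beta$ during these steps. After step $k+1$, therefore,
$$\varphi\le3\beta(1+3k/N)+\beta\le1/4.$$
This completes the induction. Finally, $\|A\|_F^2=2+2\beta^2$, and (15) gives
$$\operatorname{off}(A^{(k)})^2\ge2+2\beta^2-(1+\beta)^2-4/N>\|A\|_F^2/4.$$
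(QED)

For even $n$, Theorem 6 shows that PD reaches $\|A\|_F/2$ on the same matrix in $O(\log^2n)$ steps, that is, with $O(n\log^2n)$ rotations. The speedup in steps on $p$ processors is therefore $\Omega(p^{3/2}/\log^2p)$, which is superlinear.

## 5. Conclusion

For positive semidefinite matrices and sorted pivot eigenvalues, we have shown that dynamic ordering converges in a number of steps proportional to the numerical rank, up to logarithms. On sufficiently ill-conditioned random matrices with geometric spectra, this gives a provable advantage over the round robin and modified modulus orderings, and the alternating variant is nearly optimal.

The constants are large and have not been optimized. The bounds improve on Theorem 1 only when the numerical rank at the required accuracy is small. In particular, they do not explain the measured speedups in [5], where the tolerance is no larger than the smallest eigenvalue. That regime remains open, as does the question whether $L^2$ can be replaced by $L$ in Theorems 6 and 7.
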